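# Time Diversification without Independence: Analytic Decision Rules for a Mean-Shortfall Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multi-stage mean-shortfall program of Siegmann and Lucas (2000), with one risky asset and unconstrained positions, a longer horizon lowers effective risk aversion. That result assumes independent returns. We ask what remains if the investor commits to a rule that must work under every form of serial dependence. When returns are restricted only by their one-period means and variances, we solve the minimax program exactly at every horizon. Whenever risk aversion exceeds the level needed for a finite value, a linear trend-following rule is optimal, and a least favorable market has at most one crash. With $n$ periods and a common Sharpe ratio $\theta$, that level is $(\sqrt{1+\theta^2}+\theta\sqrt n)^2-1$. When the returns have a known common distribution (absolutely continuous, with support $(0,\infty)$ and a finite positive risk premium), the level grows exponentially, at exactly the Kelly growth rate $g$. It is of exact order $ne^{ng}$ if the Kelly fraction is below one.

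**Keywords:** downside-risk, stochastic programming, time diversification, dependence uncertainty, linear decision rules, Kelly criterion.

## 1 Introduction

Financial planning models that trade off expected wealth against expected shortfall are usually solved numerically on a scenario tree. Siegmann and Lucas (2000, 2005) showed that the basic model has an analytic solution. The amount held in the risky asset is a V-shaped function of the surplus. As the horizon lengthens, effective risk aversion falls and the V becomes steeper. Piecewise linear rules have since been obtained for related objectives by Shi et al. (2015) and Strub et al. (2019).

An attraction of this time diversification result is that it needs almost nothing of the one-period return distribution. It does need independence over time, which is much harder to verify. Across assets, diversification can disappear altogether under worst-case dependence, see Pflug and Pohl (2018). The same happens over time for positions fixed in advance, because every period may repeat the return of the first. A multi-stage investor, however, can react to what she has seen. How much time diversification can recourse guarantee when nothing is known about serial dependence?

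Our main contribution is to answer this question for two levels of information. If only one-period means and variances are known, we obtain the exact value, an optimal rule and a least favorable law from a single scalar equation. The initial decision is still V-shaped, but the rule then continues linearly in past returns. Effective risk aversion still falls with the horizon, and an overfunded investor takes more risk initially. For an underfunded investor this last conclusion can be reversed.

If the common marginal distribution is known, time diversification is far stronger. We measure it by the critical risk aversion below which an investor without surplus accepts some risky plan. With known moments this level grows linearly in the horizon. With a known marginal, under the assumptions of Section 3, it grows exponentially at the rate of Kelly (1956).

The closest earlier work is as follows.

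- The one-period moment problem goes back to Scarf (1958), with portfolio versions in Natarajan et al. (2010) and Chen et al. (2011). Our case $n=1$ is theirs.
- Mak et al. (2015) use marginal moments with unknown dependence for a scheduling decision that is fixed in advance.
- Rujeerapaiboon et al. (2016) and Choi et al. (2016) study moment-robust growth of fixed-mix portfolios when the autocorrelations are zero or prescribed.
- Kardaras and Robertson (2021) maximize robust asymptotic growth in continuous-path models with a given covariance function and invariant density.

Here the dependence is unrestricted, all nonanticipative rules are allowed, and the objective is shortfall at a finite horizon. To our knowledge, Theorem 2.1 for $n\ge2$ and the upper bounds in Theorem 3.1 are new.

Section 2 solves the model with known moments. Section 3 treats known marginals, and Section 4 concludes. All proofs are in the Appendix.

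## 2 The model with known means and variances

### 2.1 Model setup

Let $r_f$ be the gross risk-free return and $u_i$ the gross risky return in period $i$, and put $x_i=u_i/r_f-1$. Let $S_i$ be the surplus over the benchmark and $X_i$ the amount in the risky asset, both discounted to time zero. Then

$$S_i=S_{i-1}+X_{i-1}x_i,\qquad i=1,\dots,n. \tag{1}$$

A *rule* specifies each $X_i$ as a real Borel function of $x_1,\dots,x_i$. Up to a positive affine transformation, the objective of Siegmann and Lucas is $\mathbb E\,U(S_n)$, where

$$U(s)=s-\lambda[-s]^+=\min(s,ks),\qquad k=1+\lambda,\quad\lambda>0.$$

We set the objective to $-\infty$ if expected shortfall is infinite. For a set $\mathcal P$ of joint laws of $(x_1,\dots,x_n)$, the program is

$$v(S_0)=\sup_{\text{rules}}\ \inf_{P\in\mathcal P}\ \mathbb E_P\,U(S_n). \tag{2}$$

The investor commits to her rule at time zero. By homogeneity $v(0)$ is either $0$ or $+\infty$. The *critical risk aversion* is

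$$\lambda_n^*=\inf\{\lambda>0:\ v(0)=0\}.$$

Thus $1+\lambda_n^*$ is a worst-case counterpart of the best gain-loss ratio of Bernardo and Ledoit (2000). Part (i) of the next lemma is the elementary half of their duality, see also Biagini and Pınar (2013).

**Lemma 2.1** *(i) Let the returns be integrable under $P$. Suppose that a function $Z$ of the returns satisfies $1\le Z\le k$ and $\mathbb E_P[Zx_i\mid x_1,\dots,x_{i-1}]=0$ for all $i$. Then every rule has $\mathbb E_PU(S_n)\le \mathbb E_P[Z]\,S_0$.*

*(ii) If some rule started from zero surplus has a strictly positive worst-case objective, then $v\equiv+\infty$.*

**Proof:** See appendix.

In the rest of this section, $\mathcal P$ consists of all laws on $\mathbb R^n$ with $\mathbb E x_i=\mu_i>0$ and $\operatorname{Var}x_i=\sigma_i^2>0$. These moments are unconditional. No conditional moment or autocorrelation is prescribed.

### 2.2 Solution to the model

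Define

$$c_i=\frac{\mu_i}{\mu_i^2+\sigma_i^2},\qquad h_i=c_i\mu_i\in(0,1).$$

For $0<z<k(1-\max_i h_i)$, let

$$\delta_i(z)=\frac{kh_i}{k(1-h_i)-z},\qquad H(z)=(k-z)\left[1-\frac1z-\sum_{i=1}^n\frac{h_i}{k(1-h_i)-z}\right]. \tag{3}$$

The appendix shows that $H$ is strictly concave and tends to $-\infty$ at both ends of its domain. If $\max H\ge0$, it has zeros $z^+\le z^-$, both in $(1,k)$. As in Siegmann and Lucas, the superscript refers to the sign of the surplus.

**Theorem 2.1** *(i) If $\max H<0$, then $v\equiv+\infty$. If $\max H\ge0$, then*

$$v(S_0)=\min(z^+S_0,\ z^-S_0). \tag{4}$$

*(ii) Suppose that $\max H>0$. Take $z=z^+$ if $S_0\ge0$ and $z=z^-$ otherwise, and write $\delta_i=\delta_i(z)$. An optimal rule is*

$$X^*_{i-1}=\frac{2S_0}{kH'(z)}\,c_i(1+\delta_i)\left[\frac kz+\delta_i+\sum_{j<i}c_j(1+\delta_j)x_j\right]. \tag{5}$$

*All optimal rules have the same initial decision $X_0^*$.*

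*(iii) In the setting of (ii), put $\tau_i=k/z+\delta_1+\dots+\delta_i$. Draw a crash date $N\in\{1,\dots,n,\infty\}$ with*

$$\Pr(N>i)=\frac{1-1/\tau_0}{1-1/\tau_i},\qquad i=0,\dots,n,$$

*and define returns by*

$$c_i(1+\delta_i)x_i=\begin{cases}\delta_i,& i<N,\\ 1-\tau_{i-1},& i=N,\\ 0,& i>N.\end{cases} \tag{6}$$

*This law belongs to $\mathcal P$ and forms a saddle point with (5). If $S_0\neq0$, the probability of a terminal shortfall at this saddle point is $p^\pm=(z^\pm-1)/\lambda$.*

**Proof:** See appendix.

The first consequence is that recourse takes the form of trend-following. For $S_0\ne0$ the factor $S_0/H'(z)$ is positive, so (5) raises the position after good returns and lowers it after bad ones. Its payoff is essentially the square of a cumulative return less a sum of squares, an identity familiar from trend-following strategies (Dao et al., 2017). The rule therefore profits from the persistent runs that destroy the diversification of a fixed position.

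The second consequence is that $n+1$ scenarios suffice for the worst case. The asset beats the risk-free rate until it crashes, if it does, and is riskless afterwards. An investor who knew this law could do no better than (4). Note also that the value does not depend on the order of the periods.

As is usual in moment models, $\mathcal P$ does not impose $u_i>0$. The crash in (6) is smaller than $\lambda/c_i$ in absolute value. If $\max H>0$ and $\lambda\le\min_ic_i$, the saddle point therefore remains valid with limited liability imposed.

Although $X_0^*$ is V-shaped in $S_0$, applying a V at every stage gives no protection against $\mathcal P$.

**Proposition 2.1** *Let $n\ge3$ and $S_0\ne0$. Every rule $X_i=b_i^+[S_i]^++b_i^-[-S_i]^+$ with positive constants $b_i^\pm$ has worst-case objective $-\infty$.*

**Proof:** See appendix.

### 2.3 Risk aversion and the horizon

With equal Sharpe ratios, the equation $H(z)=0$ is quadratic and yields a square-root law.

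**Corollary 2.1** *If $\mu_i/\sigma_i=\theta$ for all $i$, the value is finite if and only if*

$$\sqrt{1+\lambda}\ \ge\ \sqrt{1+\theta^2}+\theta\sqrt n. \tag{7}$$

**Proof:** See appendix.

An investor of this type who refuses one bet, like the colleague in Samuelson (1963), thus accepts a sufficiently long sequence of them. She needs no assurance about their dependence, provided that she may adjust the size and sign of her stakes.

Next, (4) can be written as $z^+(S_0-\lambda_0[-S_0]^+)$, where

$$\lambda_0=\frac{z^-}{z^+}-1=\frac{p^--p^+}{1/\lambda+p^+}.$$

This is the effective risk aversion in equation (16) of Siegmann and Lucas (2000), with shortfall probabilities now taken at the saddle points.

**Corollary 2.2** *Append a period with any $\mu_{n+1},\sigma_{n+1}>0$, and suppose that $\max H$ remains positive. Then $\lambda_0$ strictly decreases. If $S_0>0$, the initial position $X_0^*$ strictly increases.*

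**Proof:** See appendix.

**Corollary 2.3** *Let $\mu_i=\mu$, $\sigma_i=\sigma$, $\theta=\mu/\sigma$ and $S_0<0$. Over the horizons for which (7) is strict, $X_0^*$ first decreases and then increases in $n$, where either phase may be empty. For fixed $n$ and $\lambda$,*

$$\lim_{\theta\to0}\ \frac{\sigma^2}{\mu}\cdot\frac{X_0^*}{|S_0|}=2\left(\frac1\lambda+\frac1n\right).$$

*In particular, the decreasing phase is arbitrarily long when $\theta$ is sufficiently small.*

**Proof:** See appendix.

Table 1 illustrates both effects. Under independent and identically distributed returns, by contrast, both branches of the V steepen with the horizon.

| $n$ | $\lambda_0$ | $p^+$ | $p^-$ | slope, $S_0>0$ | slope, $S_0<0$ |
|---|---|---|---|---|---|
| 1 | 2.60 | 0.007 | 0.895 | 0.72 | 2.60 |
| 2 | 2.45 | 0.015 | 0.867 | 0.75 | 1.69 |
| 5 | 1.97 | 0.042 | 0.782 | 0.87 | 1.25 |
| 10 | 1.17 | 0.105 | 0.620 | 1.26 | 1.45 |
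| 14 | 0.42 | 0.209 | 0.438 | 2.86 | 2.99 |

Table 1: The solution for $\lambda=3$ and $\theta=0.25$. Slopes are $X_0^*/|S_0|$ in units of $\mu/\sigma^2$. The value is finite for $n\le15$.

## 3 The model with known marginal distributions

We now give the investor the full one-period distribution. Let $u$ be absolutely continuous with support $(0,\infty)$ and $r_f<\mathbb Eu<\infty$, and let $G$ be the law of $x=u/r_f-1$. In this section $\mathcal P$ consists of all joint laws whose $n$ marginals equal $G$. This is the identically distributed case of Siegmann and Lucas with independence removed.

The Kelly growth rate is

$$g=\max_{0\le\kappa\le1}\mathbb E_G\log(1+\kappa x)>0.$$

Denote the maximizer by $\kappa^*$. It is below one exactly when $\mathbb E[r_f/u]>1$.

**Theorem 3.1** *(i) For every $n$, $\lambda_n^*\ge g\,ne^{ng}$.*

*(ii) If $\kappa^*<1$, there is a constant $C$, depending only on $G$, such that $\lambda_n^*\le C\,ne^{ng}$ for every $n$.*

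*(iii) For any $\kappa^*$, $\ \lim_{n\to\infty}n^{-1}\log\lambda_n^*=g$.*

**Proof:** See appendix.

Part (i) is achieved from zero surplus by the portfolio insurance rule $X_i=\kappa^*(1+S_i)$. It combines two classical facts: the expected log growth of a fixed mix depends only on the marginals, and the reverse arithmetic-geometric mean estimate of Specht (1960).

The substance of the theorem is the converse. When $\kappa^*<1$, no rule improves on portfolio insurance by more than a constant factor in $\lambda$. The proof constructs a market that keeps every marginal exactly equal to $G$ while steering the Kelly investor's log wealth towards its trend.

Independence does matter for the rate. Under independence, buying and holding one borrowed unit of the asset has expected gain $(1+\mathbb Ex)^n-1$ and expected shortfall at most one. The growth rate of the critical risk aversion is then at least $\log(1+\mathbb Ex)$, which exceeds $g$.

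Merton and Samuelson (1974) stress that a long horizon does not by itself make the logarithmic criterion relevant to other investors. In Theorem 3.1 it becomes relevant to a mean-shortfall investor because she does not know the dependence.

## 4 Conclusions and discussion

Time diversification in the mean-shortfall model does not require independent returns. Under worst-case dependence, the critical risk aversion grows linearly in the horizon if common means and variances are known. It grows exponentially at the Kelly rate if a common marginal as in Section 3 is known.

In the moment model, two features of the solution under independence are lost. Repeated use of a V-shaped rule is no longer safe, and a longer horizon can make an underfunded investor more cautious.

Our results concern rules chosen at time zero, without position limits or transaction costs. For known marginals we have determined the growth of $\lambda_n^*$, but not the leading constant or the exact optimal rule. These remain open.

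## Appendix: Proofs

**Proof of Lemma 2.1:**

(i) We may assume that $[-S_n]^+$ is $P$-integrable. Let $dQ=Z\,dP/\mathbb E_PZ$. Under $Q$ the $x_i$ are martingale differences, so $S$ is a martingale transform. A discrete-time martingale transform with constant initial value is a martingale if its terminal value has an integrable negative part (Jacod and Shiryaev, 1998, Theorems 1 and 2). Since $U(s)\le Zs$ for all $s$, we get $\mathbb E_PU(S_n)\le\mathbb E_P[ZS_n]=\mathbb E_P[Z]S_0$.

(ii) If $T$ is the payoff of the rule, then $U(S_0+\beta T)\ge U(S_0)+\beta U(T)$ for $\beta>0$. Let $\beta\to\infty$. ∎

**Proof of Theorem 2.1:**

*Step 1: identities.* Fix any $z$ in the domain of $H$ and put $a_0=k/z$. From (3),

$$(1+\delta_i)h_i=(1-z/k)\delta_i,\qquad H(z)=k+1-z-\frac kz-\sum_ih_i(1+\delta_i). \tag{A1}$$

Each $\delta_i$ is convex in $z$, so $H$ is strictly concave. It tends to $-\infty$ at both ends of its domain. Using $\delta_i'=\delta_i^2/(kh_i)$, we obtain

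$$kH(z)=(k-z)\Big(k-a_0-\sum_i\delta_i\Big),\qquad kH'(z)=a_0^2-k-\sum_i\delta_i^2. \tag{A2}$$

Put $w_i=c_i(1+\delta_i)x_i$. The moment conditions say that $\mathbb E[c_ix_i]=\mathbb E[(c_ix_i)^2]=h_i$. By (A1), a law therefore belongs to $\mathcal P$ if and only if

$$\mathbb Ew_i=(1-z/k)\delta_i,\qquad \mathbb Ew_i^2=(1-z/k)\delta_i(1+\delta_i)\qquad\text{for all }i. \tag{A3}$$

*Step 2: a guarantee.* Let $a_i=a_0+w_1+\dots+w_i$ and $R=\sum_i(w_i-\delta_i)^2$. Start from surplus $kH'(z)$ and hold $2c_i(1+\delta_i)(a_{i-1}+\delta_i)$ in period $i$. The gain in that period is

$$2(a_{i-1}+\delta_i)w_i=a_i^2-a_{i-1}^2-(w_i-\delta_i)^2+\delta_i^2 .$$

By (A2), the terminal surplus is

$$T=a_n^2-k-R. \tag{A4}$$

For every real $a$, both $a^2-k$ and $k(a^2-k)$ are at least $k(2a-1-k)$, the differences being $(a-k)^2$ and $k(a-1)^2$. As $U$ is $k$-Lipschitz, on every path

$$U(T)\ge k(2a_n-1-k-R)=k(2a_0-1-k)+k\sum_i\big[2w_i-(w_i-\delta_i)^2\big].$$

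The right-hand side is a sum of functions of single returns, so its expectation is fixed by (A3). Using (A2) again, for every $P\in\mathcal P$,

$$\begin{aligned}\mathbb E_PU(T)&\ge k(2a_0-1-k)+(k-z)\sum_i\delta_i-z\sum_i\delta_i^2\\&=k\,[zH'(z)-H(z)].\end{aligned} \tag{A5}$$

If $\max H<0$, take $z$ to be the maximizer. The initial surplus is then zero and (A5) is strictly positive, so Lemma 2.1(ii) gives $v\equiv+\infty$.

If $H'(z)$ and $S_0$ have the same nonzero sign, scale the rule by $\beta=S_0/(kH'(z))>0$. The scaled rule is (5). It starts from $S_0$ and guarantees

$$zS_0-\beta kH(z). \tag{A6}$$

If $\max H>0$, then $H'(z^+)>0>H'(z^-)$, so (5) guarantees the right-hand side of (4). If $\max H=0$, let $z$ approach the double zero from the side on which $H'$ has the sign of $S_0$. Since $H\le0$, (A6) shows that $v$ is again at least the right-hand side of (4). For $S_0=0$, the zero rule guarantees zero.

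*Step 3: the least favorable law.* Let $z$ be any zero of $H$. By (A2), $1<\tau_0<\dots<\tau_n=k$, so the law of $N$ is well defined. Write $\tau=\tau_{i-1}$ and $\delta=\delta_i$. Given $N\ge i$,

$$w_i=\begin{cases}\delta&\text{with probability }\dfrac{(\tau-1)(\tau+\delta)}{\tau(\tau+\delta-1)},\\[2ex] 1-\tau&\text{with probability }\dfrac{\delta}{\tau(\tau+\delta-1)}.\end{cases} \tag{A7}$$

The first two conditional moments are $(1-1/\tau)\delta$ and $(1-1/\tau)\delta(1+\delta)$. Multiplying by $\Pr(N\ge i)=(1-z/k)/(1-1/\tau)$ gives (A3). Hence the law belongs to $\mathcal P$.

Let $Z=k$ if $N\le n$ and $Z=1$ otherwise. Since $\tau_n=k$,

$$\mathbb E[Z\mid N>i]=k-(k-1)\frac{1-1/\tau_i}{1-1/k}=\frac k{\tau_i}.$$

In particular $\mathbb EZ=z$. Weighting the two outcomes in (A7) by $k/(\tau+\delta)$ and $k$ gives $\mathbb E[Zw_i\mid N\ge i]=0$.

The event $\{N\ge i\}$ corresponds to a single history of the first $i-1$ returns, and $w_i=0$ after every other history. Lemma 2.1(i) thus bounds the objective of every rule by $zS_0$. Together with Step 2, this proves (4), the optimality of (5) and the saddle point property.

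If $N=\infty$, then $a_n=k$ and $R=0$, so $T>0$ by (A4). Otherwise $a_n=1$ and $T<0$. The shortfall probability is therefore $\Pr(N\le n)=(\mathbb EZ-1)/\lambda$.

*Step 4: uniqueness of the initial decision.* Let $\max H>0$, and replace $\mu_1$ by $\mu_1-\varepsilon$ while keeping $\sigma_1$ fixed. The simple zero $z$ continues to a differentiable zero $z(\varepsilon)$ for $\varepsilon$ near $0$. Take the returns of Step 3 for these modified data, and add $\varepsilon$ to the first return. The resulting law belongs to the original set $\mathcal P$.

The shift has the same effect on $S_n$ as adding $\varepsilon X_0$ to the initial surplus. By Lemma 2.1(i), every optimal rule satisfies

$$zS_0\le z(\varepsilon)(S_0+\varepsilon X_0)$$

for small $\varepsilon$ of either sign. Equality holds at $\varepsilon=0$, so the derivative vanishes there and $X_0=-S_0z'(0)/z$. ∎

**Proof of Proposition 2.1:**

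Give probability $M^{-5/2}$ to the path $x_1=\dots=x_{n-1}=M$, $x_n=-M$. Its contribution to the first two moments vanishes as $M\to\infty$. For large $M$, the moments can therefore be matched exactly by putting the remaining probability on a product of two-point laws whose supports stay bounded.

On the exceptional path, $S_n\le-bM^n$ for some constant $b>0$ and all large $M$. On the other paths, $S_n$ stays bounded. The objective is thus at most $O(1)-bM^{n-5/2}$, which tends to $-\infty$. ∎

**Proof of Corollary 2.1:**

Put $\gamma=1+\theta^2$. On its domain $(0,k/\gamma)$, $H$ has the sign of

$$\frac{(z-1)(k-\gamma z)}{z}-n\theta^2=k+\gamma-\gamma z-\frac kz-n\theta^2. \tag{A8}$$

If $k\le\gamma$, this is negative throughout. If $k>\gamma$, its maximum is attained at $z=\sqrt{k/\gamma}$ and equals $(\sqrt k-\sqrt\gamma)^2-n\theta^2$. Now apply Theorem 2.1(i). ∎

**Proof of Corollary 2.2:**

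An extra period does not enlarge the domain of $H$, and it strictly lowers $H$ there. Hence $z^+$ increases, $z^-$ decreases, and $\lambda_0$ decreases. With $\gamma_1=1/(1-h_1)$, substituting (3) in (5) gives, at either zero,

$$\frac{X_0^*}{S_0}=\frac{2\mu_1}{\sigma_1^2}\cdot\frac{z}{k-\gamma_1z}\cdot\frac{k-z}{k-\gamma_1z}\cdot\left[1-\sum_i\frac{h_iz^2}{(k(1-h_i)-z)^2}\right]^{-1}. \tag{A9}$$

The two middle factors increase in $z$. The bracket equals $z^2H'(z)/(k-z)$, so it is positive at $z^+$. It falls both when $z$ rises and when a term is added to the sum. ∎

**Proof of Corollary 2.3:**

By (A8), $n\theta^2z=(z-1)(k-\gamma z)$ at a zero. For $z=z^-\in(\sqrt{k/\gamma},\,k/\gamma)$, (A9) becomes

$$\frac{\sigma^2}{2\mu}\cdot\frac{X_0^*}{|S_0|}=\frac{k-z}{k-\gamma z}\cdot\frac1{\gamma z-k/z}=\frac{1+(z-1)/n}{\gamma z-k/z}.$$

The middle expression depends on $n$ only through $z$, and it is strictly log-convex in $z$. Indeed, the logarithm of its first factor has second derivative $(k/\gamma-z)^{-2}-(k-z)^{-2}>0$, while $\gamma z-k/z$ is positive and concave. Since $z^-$ decreases in $n$, the first claim follows. As $\theta\to0$ we have $z^-\to k$, and the last expression tends to $1/\lambda+1/n$. ∎

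**Proof of Theorem 3.1(i):**

From $S_0=0$, the rule $X_i=\kappa^*(1+S_i)$ yields $S_n=K-1$ with $K=\prod_i(1+\kappa^*x_i)$. For every $P\in\mathcal P$ we have $\mathbb E_P\log K=ng$.

Put $\xi=\lambda/\log k$, so that $1<\xi<k$. Apply the inequality $t\ge\xi+\xi\log(t/\xi)$ to $t=K$ and to $t=kK$. Since $\xi\log k=k-1$, the two resulting bounds coincide and give

$$U(K-1)\ge\xi(\log K-\log\xi)+\xi-1.$$

By Lemma 2.1(ii), $v(0)=0$ requires $\log\xi\ge ng$. In that case $\lambda=\xi\log k\ge\xi\log\xi\ge ng\,e^{ng}$. ∎

The upper bounds rest on the following lemma.

**Lemma A.1** *Let $\zeta>0$ be a bounded function with $\mathbb E_G\zeta=1$, $\mathbb E_G[\zeta x]=0$ and $\mathbb E_G[1/\zeta]<\infty$. Suppose that $\zeta(x)=b/(1+\kappa x)$ on $[0,1]$ for some $b,\kappa>0$. Put $\ell=-\log\zeta$ and $d=\mathbb E_G\ell$. Then $\lambda_n^*\le Cne^{nd}$ for all $n$, where $C$ depends only on $G$ and $\zeta$.*

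**Proof of Lemma A.1:**

All one-period densities are taken with respect to $G$, and a density is *centered* if $x$ has mean zero under it. Constants $C$ may change from line to line but do not depend on $n$ or $i$. Note that $\mathbb E_Ge^{|\ell|}<\infty$, and that $d>0$ by Jensen's inequality.

*Step 1: one-period densities.* Let $\chi$ be the centered probability density that is constant on $\{x<0\}$ and on $\{x\ge0\}$. Choose $B\ge1$ with $1/B\le\chi\le B$ and $\zeta\le B$.

Since $G$ has full support, $\ell$ is not in the span of $1$ and $\zeta$ in $L^2([0,1],G)$. The function $\zeta x=(b-\zeta)/\kappa$ is in that span. Let $\psi$ be the component of $\ell$ orthogonal to the span, extended by zero outside $[0,1]$ and scaled so that $|\psi|\le1/8$. Then

$$\mathbb E_G\psi=\mathbb E_G[\psi\zeta]=\mathbb E_G[\psi\zeta x]=0,\qquad \rho:=\mathbb E_G[\psi\ell]>0.$$

Put $\varepsilon=1/(8B)$ and

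$$f_i=\varepsilon\left[\frac1n+\frac1{(n+1-i)^2}\right],\qquad i=1,\dots,n.$$

Then $Bf_i\le1/4$ and $\sum_if_i\le3\varepsilon$. For $i\ge2$ we also have $f_i-f_{i-1}\ge\varepsilon(n+2-i)^{-3}$.

For $|t|\le2$, define

$$p_{i,t}=\frac{1-f_i\chi}{1-f_i}+t\psi,\qquad q_{i,t}=(1-f_i)\zeta(1+t\psi)+f_i\chi .$$

Both are positive probability densities, and $q_{i,t}$ is centered. From $|p_{i,t}-1-t\psi|\le2Bf_i$ and $|t\psi|\le1/4$ we get

$$p_{i,t}\le2,\qquad q_{i,t}\le2B^2\chi,\qquad \frac{p_{i,t}}{q_{i,t}}\le\min\left\{e^{\ell+5Bf_i},\ \frac{2B}{f_i}\right\}. \tag{A10}$$

*Step 2: two joint laws.* Let $L_i=\sum_{j\le i}\ell(x_j)$, and let $\eta\in(0,1/2]$ be a constant to be fixed in Step 3. Let $\omega$ be an auxiliary uniform variable drawn at time zero. We construct a law $P$ and events $A_0\supset A_1\supset\dots\supset A_n$ of *active* paths, where $A_0$ is the whole space.

Suppose that the law of $(\omega,x_1,\dots,x_{i-1})$ has been defined. Obtain $A_i$ from $A_{i-1}$ by removing the paths with the largest values of $L_{i-1}$, breaking ties by $\omega$, so that $P(A_i)=1-f_i$. Let $m_i$ minimize

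$$m\mapsto\mathbb E_P[\cosh(\eta(L_{i-1}-m));A_i],$$

and put

$$D_i=L_{i-1}-m_i,\qquad t_i=\mathbb E_P[\operatorname{sgn}D_i\mid A_i]-\operatorname{sgn}D_i.$$

Given the past, draw $x_i$ with density $p_{i,t_i}$ on $A_i$ and with density $\chi$ elsewhere. Since $\mathbb E_P[t_i\mid A_i]=0$, the marginal density of $x_i$ is $(1-f_i\chi)+f_i\chi=1$. So every marginal of $P$ equals $G$.

Define $Q$ with the same sets $A_i$ and functions $t_i$, but with $q_{i,t_i}$ in place of $p_{i,t_i}$. Under $Q$ the returns are martingale differences.

*Step 3: concentration of the active paths.* Define

$$\Phi_i=\min_m\mathbb E_P[\cosh(\eta(L_i-m));A_i],\qquad \Phi'_i=\mathbb E_P[\cosh(\eta D_i);A_i].$$

Then $\Phi_0=1$ and $\Phi_i'\le\Phi_{i-1}$. On $A_i$, the conditional $P$-mean of $\ell(x_i)$ is $d_i+\rho t_i$, where $d_i=\mathbb E_G[\ell\,p_{i,0}]$ satisfies $|d_i-d|\le Cf_i$.

The first order condition for $m_i$ is $\mathbb E_P[\sinh(\eta D_i);A_i]=0$. Using $|\sinh|\ge\cosh-1$, we obtain

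$$\mathbb E_P[t_i\sinh(\eta D_i);A_i]=-\mathbb E_P[|\sinh(\eta D_i)|;A_i]\le1-\Phi'_i.$$

Now apply Taylor's inequality

$$\cosh(a+s)\le\cosh a+s\sinh a+\tfrac12s^2e^{|s|}\cosh a$$

with $a=\eta D_i$ and $s=\eta(\ell(x_i)-d_i)$. Because $p_{i,t}\le2$, $\eta\le1/2$ and $\mathbb E_Ge^{|\ell|}<\infty$, there is a constant $C_1$, independent of $\eta$, such that

$$\Phi_i\le(1+C_1\eta^2-\eta\rho)\Phi_i'+\eta\rho.$$

Fix $\eta$ with $C_1\eta\le\rho/2$ and $\eta\rho\le1$. Then $\Phi_i\le(1-\eta\rho/2)\Phi_{i-1}+\eta\rho$, and $\Phi_i\le2$ follows by induction.

Removing the largest values cannot raise a mean, so

$$\mathbb E_P[L_i\mid A_i]\le\mathbb E_P[L_{i-1}\mid A_{i-1}]+d_i\le id+C.$$

By Jensen's inequality and $P(A_i)\ge3/4$, the minimizer in $\Phi_i$ lies within a constant of this mean. Markov's inequality then gives

$$P(A_i,\ L_i\ge id+C+s)\le4e^{-\eta s},\qquad s\ge0. \tag{A11}$$

For $i\ge2$, each value of $L_{i-1}$ on $A_i$ is equalled or exceeded throughout $A_{i-1}\setminus A_i$. That set has probability at least $\varepsilon(n+2-i)^{-3}$. Applying (A11) at time $i-1$ yields

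$$L_{i-1}\le(i-1)d+C\log(n+2-i)\qquad\text{on }A_i. \tag{A12}$$

For $i=1$ this is trivial.

*Step 4: the likelihood ratio.* Outside $A_1$ we have $dP/dQ=1$. On a path whose last active period is $i$, use the first ratio bound in (A10) for the periods before $i$, and the second for period $i$. With (A12) and $f_i\ge\varepsilon(n+1-i)^{-2}$,

$$\frac{dP}{dQ}\le\frac{2B}{f_i}\,e^{L_{i-1}+15B\varepsilon}\le e^{nd}\,e^{-(n+1-i)d+C\log(n+2-i)}\le Ce^{nd}.$$

The last inequality uses $d>0$. Now discard $\omega$ and regard $P$ and $Q$ as laws of the returns. The bound $P\le Ce^{nd}Q$ and the martingale difference property under $Q$ are preserved.

*Step 5: a two-sided bound.* Outside $A_1$ the returns are independent with density $\chi$. Thus $P=f_1\Pi+(1-f_1)P'$, where $\Pi$ is this product law and $P'$ is a probability law.

Let $\bar q_i$ be the marginal density of $x_i$ under $Q$. It is centered and at most $2B^2\chi$. With $\Gamma=4B^2$, the functions $(\Gamma\chi-\bar q_i)/(\Gamma-1)$ are therefore centered probability densities. Let $\Pi'$ be their product law, and set

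$$\widehat Q=\Gamma^{-1}Q+(1-\Gamma^{-1})\Pi',\qquad \widehat P=f_1\widehat Q+(1-f_1)P'.$$

The returns are martingale differences under $Q$ and $\Pi'$, and hence under $\widehat Q$. The law $\widehat Q$ has the same marginals as $\Pi$, so $\widehat P\in\mathcal P$. Moreover,

$$f_1\widehat Q\le\widehat P\le\widehat Q+P\le M\widehat Q,\qquad M=1+\Gamma Ce^{nd}.$$

Hence $Z=M\,d\widehat Q/d\widehat P$ takes values in $[1,M/f_1]$. Lemma 2.1(i) gives $v(0)=0$ whenever $k\ge M/f_1$. Since $f_1\ge\varepsilon/n$, the lemma follows. ∎

**Proof of Theorem 3.1(ii) and (iii):**

Write $\mu=\mathbb E_Gx$. Since $\mu>0$, we have $\kappa^*>0$.

If $\kappa^*<1$, the first order condition is $\mathbb E_G[x/(1+\kappa^*x)]=0$. Then $\zeta=1/(1+\kappa^*x)$ satisfies the conditions of Lemma A.1 with $d=g$. This proves (ii) and, together with (i), proves (iii) in this case.

If $\kappa^*=1$, take any $\kappa\in(0,1)$. By concavity, $\nu=\mathbb E_G[x/(1+\kappa x)]$ lies in $[0,\mu]$. The event $F=\{x<-\kappa\}$ has positive probability. Put

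$$\tilde\zeta=\frac1{1+\kappa x}+\frac{\nu\,1_F}{\mathbb E_G[|x|;F]}.$$

Then $\mathbb E_G[\tilde\zeta x]=0$ and $\mathbb E_G\tilde\zeta\le1-\kappa\nu+\nu/\kappa$. Lemma A.1 applies to $\zeta=\tilde\zeta/\mathbb E_G\tilde\zeta$, with

$$d\le\mathbb E_G\log(1+\kappa x)+\log\mathbb E_G\tilde\zeta\le g+\mu(1/\kappa-\kappa).$$

Letting $\kappa\uparrow1$ gives $\limsup_n n^{-1}\log\lambda_n^*\le g$. Part (i) gives the matching lower bound. ∎
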